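# On the Critical Step-Size of Gradient Expected Sarsa(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the constant step-sizes of Gradient Expected Sarsa(λ) (GES(λ)) can be on a single off-policy trajectory. Let $\alpha,\beta$ be the primal and dual step-sizes and $\tau$ the mixing time. Existing finite-time analyses need both step-sizes to be $O(1/\tau)$. We show that the true boundary is $\alpha^2\beta\tau^2\asymp1$, so a common step-size has critical value $\Theta(\tau^{-2/3})$.

Above the boundary, GES(λ) diverges on a perfectly conditioned problem with two features. In the two-time-scale regime it does so almost surely. Below the boundary, it is exponentially stable in mean square whenever the trace weights decay geometrically. The example exists for every $\lambda<1$ as soon as $\gamma^2\rho_{\max}>1$, where $\rho_{\max}$ bounds the importance ratios. If $\gamma^2\rho_{\max}<1$, or if one time index in the algorithm is changed, the step-sizes need not depend on $\tau$.

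## Introduction

Expected Sarsa(λ) with linear function approximation can diverge off-policy. Yang et al. (2021) proposed GES(λ), a primal-dual algorithm with constant step-sizes, to remove this instability. Their Theorem 2 gives a linear rate with step-sizes computed from two mean matrices $A$ and $M$. Its proof applies a result for exact gradients (Du and Hu 2019), so it concerns the averaged recursion. Their Theorem 3 treats the sampled recursion by the Lyapunov method of Srikant and Ying (2019) and Gupta, Srikant, and Ying (2019). That method needs the iterates to be almost frozen during one mixing time.

Three questions remain: 1) can $A$ and $M$ alone certify a step-size on a sampled trajectory; 2) if not, is the order $1/\tau$ necessary; 3) when can the dependence on $\tau$ be removed?

**Our Main Works** Theorem 1 gives MDPs that share the same scalar matrices $A$ and $M$, such that every pair $\alpha\le\beta\le1$ fails on one of them. More generally, it produces divergence whenever $\alpha^2\beta\tau^2$ exceeds a constant.

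Theorem 2 shows that this example is extremal: GES(λ) is exponentially stable when $\alpha+\beta+\alpha^2\beta\tau^2$ is below a constant. This region is polynomially larger than the known one (Table 1), and it puts no condition on $\alpha/\beta$.

Theorem 3 removes the mixing time from the step-size condition in two cases. The first is $\gamma^2\rho_{\max}<1$, so the hypothesis of Theorem 1 is sharp apart from the case of equality. The second is the variant whose primal update uses $\omega_{t+1}$ in place of $\omega_t$.

### Notations

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbf e_1=(1,0)^\top$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on the parameters $\gamma,\lambda,\rho_{\max},L,q,\sigma$ below. They never depend on $\alpha,\beta,\tau$, the dimension, or the number of states.

## Preliminary

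Consider a finite MDP with discount $\gamma\in(0,1)$, target policy $\pi$ and behavior policy $\mu$, and fix $\lambda\in[0,1)$. Let $X_t=(S_t,a_t)$ be the state-action chain under $\mu$. Its stationary law is $\xi$, and $\Xi=\operatorname{diag}(\xi)$. Let $P^\pi$ be the state-action transition matrix under $\pi$, and let $\Phi$ have rows $\phi(s,a)^\top$. Put
$$\phi_t=\phi(X_t),\qquad \rho_t=\frac{\pi(a_t|S_t)}{\mu(a_t|S_t)},\qquad d_t=\gamma\sum_a\pi(a|S_{t+1})\phi(S_{t+1},a)-\phi_t .$$

**Gradient Expected Sarsa(λ)** With $e_{-1}=0$, the algorithm is
$$\begin{aligned}e_t&=\gamma\lambda\rho_te_{t-1}+\phi_t,&\delta_t&=R_{t+1}+d_t^\top\theta_t,\\ \omega_{t+1}&=\omega_t+\beta(e_t\delta_t-\phi_t\phi_t^\top\omega_t),\quad&\theta_{t+1}&=\theta_t-\alpha\,d_te_t^\top\omega_t .\end{aligned}\tag{1}$$
The matrices $\hat A_t=e_td_t^\top$ and $\hat M_t=\phi_t\phi_t^\top$ have long-run means
$$A=\Phi^\top\Xi(I-\gamma\lambda P^\pi)^{-1}(\gamma P^\pi-I)\Phi,\qquad M=\Phi^\top\Xi\Phi .$$

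**Assumption 1 (Mixing).** The chain $X_t$ is irreducible. From every starting point, the law of $X_\tau$ is within total variation distance $1/4$ of $\xi$, where $\tau\ge1$ is an integer.

**Assumption 2 (Boundedness).** We have $|\phi|\le1$ and $\pi\le\rho_{\max}\mu$. For some $L\ge1$ and $q<1$, every possible path satisfies $(\gamma\lambda)^k\rho_{t+1}\cdots\rho_{t+k}\le Lq^k$ for all $t,k\ge0$.

**Assumption 3 (Solvability).** All singular values of $A$ and $M$ are at least $\sigma>0$.

The last part of Assumption 2 is automatic if $\gamma\lambda\rho_{\max}<1$, a condition used implicitly in Appendix D.1 of Yang et al. (2021). It gives $|e_t|\le L/(1-q)$. We write $\mathfrak M(\tau)$ for the class of problems satisfying Assumptions 1–3.

**Stability Criteria** The difference of two runs of (1) on the same trajectory obeys (1) with zero rewards. We therefore take the rewards to be zero, so that the solution is $(0,0)$. Remark 3 returns to general rewards. We measure the error by
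$$V_t=\frac{|\theta_t|^2}{\alpha}+\frac{|\omega_t|^2}{\beta}.$$

## Divergence of Gradient Expected Sarsa(λ)

**Theorem 1 (Divergence).** *Let $\gamma^2\rho_{\max}>1$. There are $L,q,\sigma,c,C$, depending only on $\gamma,\lambda,\rho_{\max}$, with the following property. Whenever $\alpha,\beta\in(0,1]$ and*
$$\alpha^2\beta\tau^2\ge C,$$
*there is a zero-reward problem in $\mathfrak M(\tau)$ with two features, for which $-A$ and $M$ are positive multiples of the identity and the following hold.*

*(I) For $\omega_0=0$ and some $\theta_0$, we have $\sup_t\mathbb E|\theta_t|^2=\infty$.*

*(II) If $\alpha\le\beta$, the problem does not depend on the step-sizes, and $A,M$ do not depend on $\tau$ either.*

*(III) If $\alpha\le c\beta$, $\theta_0=\mathbf e_1$ and $\omega_0=0$, then almost surely*
$$\liminf_{t\to\infty}\tfrac1t\log|\theta_t|\ge c\,\alpha\beta .$$

The proof is in Appendix A, which also fixes the constants of the following construction.

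**Example 1.** Fix $\rho\in(\gamma^{-2},\rho_{\max}]$ with $\gamma\lambda\sqrt\rho<1$. Every state has two actions, `on` and `off`. A state is *plain* if both policies are uniform there and both actions have the same feature and transition law.

- A *pulse* with vector $f$ consists of two consecutive plain states, with features $f$ and $-\gamma\lambda f$.
- A *ladder* has rungs $1,\dots,K$, where $\pi(\mathtt{on})=1$ and $\mu(\mathtt{on})=1/\rho$. Action `off` has feature $0$ and leaves the ladder. Action `on` at rung $j$ moves to rung $j+1$, or leaves if $j=K$. Its feature is $\zeta(l_j-\gamma\lambda\rho\,l_{j-1})\mathbf e_1$, where $l_0=l_K=0$ and $l_j=\rho^{j/2}$ otherwise.
- A *block* consists of $K'$ plain states with feature $0$, a pulse with vector $(\epsilon,1)^\top$, a pulse with vector $(\epsilon,-1)^\top$, and a ladder, in this order. It lasts at most $\ell=K'+4+K$ steps.

The MDP runs through blocks $0,\dots,n-1$, starting at the beginning of block $0$. The features of block $k$ are multiplied by $U^k$, where $U$ is the rotation by $2\pi/n$. After the last block comes a plain *waiting state* with feature $0$. It returns to the start with probability $1/(n\ell)$ and otherwise stays put. Finally, all features are multiplied by a small constant $\varsigma$.

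**Remark 1.** The exponent has a simple explanation when $\alpha\le\beta$. The ladder cancels the mean drift along $\mathbf e_1$. The pulses push $\omega$ away and back, and $\theta$ reads the displaced value in between. This expands the first coordinate at a rate of order $\alpha\beta$. The second coordinate contracts at a rate of order $\alpha$, which keeps $\theta$ aligned with the expanding direction as it turns. Following a rotation of speed $1/\tau$ costs only about $1/(\alpha\tau^2)$ per step, so expansion wins when $\alpha\beta\gg1/(\alpha\tau^2)$.

**Remark 2.** In Example 1, $d_t$ is a function of $X_t$. The rewards $R_{t+1}=-d_t^\top\theta^\star$ therefore give $q^\pi=\Phi\theta^\star$ and translate the dynamics by $\theta^\star$. Hence divergence also occurs from the usual initialization $\theta_0=\omega_0=0$, with an exactly representable value function.

## Finite-Time Performance Analysis

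### Linear Convergence Rate

Define
$$T_\star=\frac1\alpha+\frac1\beta+(\alpha+\beta)\tau^2+\alpha^2\beta\tau^4 .$$

**Theorem 2 (Stability).** *There are $c,C>0$ such that, on every zero-reward problem in $\mathfrak M(\tau)$, the condition*
$$\alpha+\beta+\alpha^2\beta\tau^2\le c$$
*implies*
$$\mathbb EV_t\le C\,e^{-c(t-s)/T_\star}\,\mathbb EV_s\qquad(0\le s\le t).\tag{2}$$
*Here $(\theta_s,\omega_s)$ may be any function of $X_0,\dots,X_s$.*

The proof is in Appendix B. It uses the exact change of $V_t$ along the trajectory, so the iterates may move substantially within one mixing time. Theorems 1 and 2 together locate the boundary.

**Corollary 1.** *Let $\gamma^2\rho_{\max}>1$, take $L,q,\sigma$ from Theorem 1, and let $\alpha=\beta\le1$. If $\alpha\le c\tau^{-2/3}$, then GES(λ) is exponentially stable on all of $\mathfrak M(\tau)$. If $\alpha\ge C\tau^{-2/3}$, it diverges on some member of $\mathfrak M(\tau)$.*

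**Remark 3.** For general rewards, let $\theta^\star$ be the TD fixed point, define $V_t$ with $\theta_t-\theta^\star$, and let $\delta_{\max}$ bound $|R_{t+1}+d_t^\top\theta^\star|$. The error obeys the zero-reward recursion with an added term of norm $O(\beta\delta_{\max})$ in $\omega$. Superposition, (2) and Minkowski's inequality give
$$\sqrt{\mathbb EV_t}\le Ce^{-ct/T_\star}\sqrt{V_0}+C\sqrt\beta\,T_\star\delta_{\max}.$$
So the mean square error stays bounded, and it vanishes at a linear rate if $\delta_{\max}=0$.

**Remark 4.** The choice $\alpha=\beta\asymp1/\tau$ gives $T_\star\asymp\tau$. No step-sizes do better in the worst case, because a run started in the waiting state of Example 1 has $\mathbb EV_t\ge(1-\frac1{n\ell})^tV_0$ with $n\ell\asymp\tau$. What the larger region provides is tolerance: the step-size $1/\hat\tau$, tuned to a large guess $\hat\tau$, remains stable up to $\tau\asymp\hat\tau^{3/2}$.

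**Remark 5.** This tolerance is not shared by general Hurwitz recursions. On a variant of Example 1, $A$ is still a negative multiple of the identity, but the semi-gradient update $\theta_{t+1}=\theta_t+\alpha e_t\delta_t$ diverges for $C/\tau\le\alpha\le1$ (Appendix A.5).

### A Further Analysis: Step-Sizes Free of the Mixing Time

**Theorem 3.** *In each of the following cases, (2) holds for every $\tau$ under the sole condition $\alpha+\beta\le c$.*

*(I) The algorithm is (1), and $\gamma^2\rho_{\max}<1$.*

*(II) The primal update in (1) is replaced by $\theta_{t+1}=\theta_t-\alpha d_te_t^\top\omega_{t+1}$, and $\rho_{\max}$ is arbitrary.*

The proof is in Appendix C. The variant in (II) has the same cost per step as (1).

| Result | Recursion | Step-size condition | Conclusion |
|---|---|---|---|
| Srikant and Ying (2019) | linear, one time scale | $\alpha\tau\lesssim1$ | stable |
| Gupta et al. (2019); Kwon et al. (2024) | linear, two time scales | $\beta\tau\lesssim1$, $\alpha/\beta$ small | stable |
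| Theorem 2 | GES(λ) | $\alpha+\beta+\alpha^2\beta\tau^2\le c$ | stable |
| Theorem 1 | GES(λ), $\gamma^2\rho_{\max}>1$ | $\alpha^2\beta\tau^2\ge C$ | can diverge |
| Theorem 3 | GES(λ) with $\gamma^2\rho_{\max}<1$, or the alternating variant | $\alpha+\beta\le c$ | stable |

*Table 1: Constant step-sizes under Markov sampling. Logarithmic factors are omitted in the first two rows.*

## Related Works

GES(λ) is an action-value form of GTD2 (Sutton et al. 2009) with traces, derived from the saddle-point formulation of Liu et al. (2015). Yu (2017), Liu, Chen, and Zhang (2025) and Mahadevan et al. (2026) prove asymptotic convergence of gradient TD methods with traces. Their results allow unbounded traces, but they do not locate a largest constant step-size.

The closest finite-time results are those of Gupta, Srikant, and Ying (2019), which Yang et al. (2021) adapt, and of Kwon et al. (2024). They treat general linear two-time-scale recursions with $\beta\tau\lesssim1$. In that range Kwon et al. describe the stationary error more finely than Remark 3 does. They also find a Markov bias of order $\beta$ in the slow variable, and our pulses exploit a second-order effect of the same kind. Durmus et al. (2021) give an unstable random matrix product driven by a chain that is not geometrically ergodic. Example 1 is finite and uniformly ergodic.

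Several ingredients have classical sources. Deducing stability from dissipation and persistent excitation goes back to Morgan and Narendra (1977) and Anderson (1977). That a large gain can slow an adaptive filter is known from Sondhi and Mitra (1976). The passage from summability to exponential decay is Datko's (1972). The ladder iterates the growing-feature mechanism of Tsitsiklis and Van Roy (1997), and conditions resembling $\gamma^2\rho_{\max}<1$ appear in Melo, Meyn, and Ribeiro (2008). The advantage of alternating updates is known for deterministic games (Gidel et al. 2019; Zhang et al. 2022). To our knowledge, the boundary $\alpha^2\beta\tau^2\asymp1$ and the guarantees of Theorem 3 are new.

## Conclusion

The step-size condition $O(1/\tau)$ for GES(λ) can be relaxed to $\alpha^2\beta\tau^2=O(1)$. When $\gamma^2\rho_{\max}>1$, it can be relaxed no further. We have not optimized the dependence on $\sigma,L,q$, and we do not claim that $T_\star$ is sharp for every pair of step-sizes. The exact threshold for $\gamma^2\rho_{\max}=1$, for reversible chains, and for unbounded traces is not determined here.

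## References

- Anderson, B. D. O. 1977. Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automatic Control* 22.
- Datko, R. 1972. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* 3.
- Du, S. S.; Hu, W. 2019. Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. *AISTATS*.
- Durmus, A.; Moulines, E.; Naumov, A.; Samsonov, S.; Wai, H.-T. 2021. On the stability of random matrix product with Markovian noise. *COLT*.
- Gidel, G.; et al. 2019. Negative momentum for improved game dynamics. *AISTATS*.
- Gupta, H.; Srikant, R.; Ying, L. 2019. Finite-time performance bounds and adaptive learning rate selection for two time-scale reinforcement learning. *NeurIPS*.
- Kwon, J.; Dotson, L.; Chen, Y.; Xie, Q. 2024. Two-timescale linear stochastic approximation: Constant stepsizes go a long way. arXiv:2410.13067.
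- Levin, D. A.; Peres, Y. 2017. *Markov Chains and Mixing Times*, 2nd ed. AMS.
- Liu, B.; Liu, J.; Ghavamzadeh, M.; Mahadevan, S.; Petrik, M. 2015. Finite-sample analysis of proximal gradient TD algorithms. *UAI*.
- Liu, S. D.; Chen, S.; Zhang, S. 2025. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR* 26.
- Mahadevan, V.; Chen, C.; Liu, S. D.; Zhang, S. 2026. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.
- Melo, F. S.; Meyn, S. P.; Ribeiro, M. I. 2008. An analysis of reinforcement learning with function approximation. *ICML*.
- Morgan, A. P.; Narendra, K. S. 1977. On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$. *SIAM J. Control Optim.* 15.
- Sondhi, M. M.; Mitra, D. 1976. New results on the performance of a well-known class of adaptive filters. *Proc. IEEE* 64.
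- Srikant, R.; Ying, L. 2019. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.
- Sutton, R. S.; et al. 2009. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.
- Tsitsiklis, J. N.; Van Roy, B. 1997. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control* 42.
- Yang, L.; Zheng, G.; Zhang, Y.; Zheng, Q.; Li, P.; Pan, G. 2021. On convergence of Gradient Expected Sarsa(λ). *AAAI*. arXiv:2012.07199.
- Yu, H. 2017. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.
- Zhang, G.; Wang, Y.; Lessard, L.; Grosse, R. 2022. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. *AISTATS*.

## Appendix A: Proof of Theorem 1

Multiplying the features by $\varsigma$ is the same as multiplying both step-sizes by $\varsigma^2$. We therefore compute with $\varsigma=1$ and may assume that $\alpha,\beta$ are below any fixed constant. At the end, $\varsigma$ is chosen small enough to justify this and to make $|\phi|\le1$.

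### A.1: Choice of Constants

A pulse entered with zero trace has traces $f$ and $0$. Its first step has $\hat A_t=-\frac\kappa2ff^\top$, and its second has $\hat A_t=0$. The two matrices $\hat M_t$ sum to $\frac m2ff^\top$. Here
$$\kappa=2(1+\gamma^2\lambda)\in[2,4],\qquad m=2(1+\gamma^2\lambda^2)\in[2,4].$$

In a ladder entered with zero trace, the trace is $\zeta l_j\mathbf e_1$ after `on` at rung $j$, and $0$ after `off`. So every piece of the MDP is left with zero trace. Action `on` is taken at rung $j$ with probability $\rho^{-j}$. The expected sum of $\hat A_t$ over a ladder is therefore $\zeta^2\Gamma\,\mathbf e_1\mathbf e_1^\top$, where
$$\begin{aligned}\Gamma&=\sum_{j=1}^{K-1}\rho^{-j}l_j\big[\gamma l_{j+1}-(1+\gamma^2\lambda\rho)l_j+\gamma\lambda\rho\,l_{j-1}\big]\\&=(K-2)(\gamma\sqrt\rho-1)(1-\gamma\lambda\sqrt\rho)-(1+\gamma^2\lambda\rho).\end{aligned}$$
Fix $K$ with $\Gamma>0$, and then $K'$ with $\rho^{K/K'}\le\gamma^{-1/2}$. Define $\zeta>0$ by $\zeta^2\Gamma=\kappa\epsilon^2-\iota$, where $\iota\in[-\epsilon^2,\epsilon^2]$ is chosen later.

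On every path through block $0$, the off-diagonal contributions of the two pulses cancel, so
$$\hat A:=\sum_t\hat A_t=\operatorname{diag}(\hat a,-\kappa),\qquad\hat M:=\sum_t\hat M_t=\operatorname{diag}(\hat m,m).$$
We have $\mathbb E\hat a=-\iota$, $\hat m\ge2\epsilon^2$ and $|\hat a|\le C_*\epsilon^2$, with $C_*\ge1$ independent of $\epsilon$.

Let $\hat H=-\sum_{i<j}\hat A_j^\top\hat A_i$, summed over the steps of the block. The two pulses have $\hat A_t\mathbf e_1=-\frac\kappa2\epsilon(\epsilon,\pm1)^\top$, and each rung has $\hat A_t\mathbf e_1=O(\epsilon^2)\mathbf e_1$. Hence $\hat H_{11}=\frac{\kappa^2}4\epsilon^2+O(\epsilon^4)$. Fix $\epsilon$ so small that, on every path,
$$\hat H_{11}\ge\epsilon^2/2,\qquad C_*^2\epsilon^2\le1/4.\tag{3}$$
From now on, constants may depend on $\epsilon$. They are uniform in $n$ and $\iota$.

### A.2: The Assumptions and the Map of One Block

From any starting point, the waiting state is reached within $n\ell$ steps. It is then occupied at time $n\ell$ with probability at least $(1-\frac1{n\ell})^{n\ell}\ge\frac14$. Since $(3/4)^5<1/4$, Doeblin's bound gives Assumption 1 whenever $\tau\ge5n\ell$. We take $n=\lfloor\tau/(5\ell)\rfloor$. The hypothesis of the theorem forces $n\ge4$ when $C$ is large.

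Any $k$ consecutive steps contain at most $K(k/K'+1)$ rungs. So the bound on trace weights in Assumption 2 holds with $L=\rho^K$ and $q=\sqrt\gamma$.

For diagonal $Q$ and $n\ge3$, we have $\sum_{k<n}U^kQU^{-k}=\frac n2(\operatorname{tr}Q)I$. Let $\bar\ell\le\ell$ be the mean length of a block, and let $\bar m=\mathbb E\hat m$. The renewal-reward theorem gives
$$A=-\frac{\kappa+\iota}{2(\bar\ell+\ell)}I,\qquad M=\frac{\bar m+m}{2(\bar\ell+\ell)}I.\tag{4}$$
After scaling, Assumption 3 holds with $\sigma=\varsigma^2/(4\ell)$.

One step multiplies $(\theta,\omega)$ by $I+\begin{pmatrix}0&-\alpha\hat A_t^\top\\\beta\hat A_t&-\beta\hat M_t\end{pmatrix}$. Expanding a product of at most $\ell$ such factors shows that block $0$ acts by
$$\hat B=\begin{pmatrix}I+\alpha\beta\big(\hat H+O(\beta)\big)&-\alpha\big(\hat A^\top+O(\beta)\big)\\ \beta\big(\hat A+O(\beta)\big)&I-\beta\big(\hat M+O(\alpha+\beta)\big)\end{pmatrix}.\tag{5}$$

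The waiting state does not move the iterates. Number the visited blocks $k=0,1,2,\dots$, and let $t_k$ be the starting time of the $k$-th. Put $\mathbf U=\operatorname{diag}(U,U)$ and $Z_k=\mathbf U^{-k}(\theta_{t_k},\omega_{t_k})$. Since $U^n=I$,
$$Z_{k+1}=\mathbf U^{-1}\hat B_kZ_k,\tag{6}$$
where the $\hat B_k$ are independent copies of $\hat B$.

Write $\nu=\sin(2\pi/n)=\eta\,\alpha\sqrt\beta$, and note that $1-\cos(2\pi/n)\le\nu^2$. Since $\nu=O(1/\tau)$, taking $C$ large in the theorem makes $\eta$ as small as we wish. In particular, assume $\eta\le\epsilon/2$.

### A.3: Proof of (I) and (II)

Choose $\iota=0$ if $\alpha\le\beta$, and $\iota=\eta^2\alpha/\kappa$ otherwise. Then (II) follows from (4).

Let $B=\mathbb E\hat B$ and $G=\mathbf U^{-1}B$, so that $\mathbb EZ_k=G^kZ_0$. We show that $\det(I-G)=\det(\mathbf U-B)$ is negative.

Divide the first two rows of $\mathbf U-B$ by $\alpha$ and the last two by $\beta$. Then divide the first row and the first column by $\sqrt\beta$. With $\psi=\nu/\beta=\eta\alpha/\sqrt\beta$, equation (5) shows that the result is
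$$\begin{pmatrix}-\mathbb E\hat H_{11}&-\eta&-\eta\psi/\kappa&0\\ \eta&0&0&-\kappa\\ \eta\psi/\kappa&0&\bar m&-\psi\\ 0&\kappa&\psi&m\end{pmatrix}+E .$$
All entries of $E$ are $O(\alpha+\sqrt\beta)$. Those in its second row or column are $O(\sqrt\beta)$, and $E_{22}=O(\beta)$. For $\alpha>\beta$ we used $\iota/\sqrt\beta=\eta\psi/\kappa$. For $\alpha\le\beta$ we have $\eta\psi/\kappa=O(\sqrt\beta)$, so the same display is valid with $\iota=0$.

Subtract $\psi/\kappa$ times the second row from the third row, and do the same with the columns. Because $\psi\sqrt\beta\le\alpha$, we obtain
$$\begin{pmatrix}-\mathbb E\hat H_{11}&-\eta&0&0\\ \eta&0&0&-\kappa\\ 0&0&\bar m&0\\ 0&\kappa&0&m\end{pmatrix}+O(\alpha+\sqrt\beta).$$
By (3), its determinant is
$$\bar m\,(\eta^2m-\kappa^2\,\mathbb E\hat H_{11})+O(\alpha+\sqrt\beta)\le-2\epsilon^4+O(\alpha+\sqrt\beta)<0 .$$
Thus the characteristic polynomial of $G$ is negative at $1$, and $G$ has a real eigenvalue $\varrho>1$.

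By (5), the lower right block of $G$ has norm less than $1$. A left eigenvector for $\varrho$ therefore has a nonzero $\theta$-part. Take this part as $\theta_0$, and take $\omega_0=0$. Then $|\mathbb EZ_k|$ grows at least like $\varrho^k$.

Suppose that $\sup_t\mathbb E|\theta_t|^2=\Theta^2<\infty$. Two applications of Cauchy–Schwarz give
$$\mathbb E|\theta_{t_k}|\le\Theta\sum_t\mathbb P(t_k=t)^{1/2}\le\Theta\Big(\sum_t\frac1{(1+t)^2}\Big)^{1/2}\big(\mathbb E(1+t_k)^2\big)^{1/2}.$$
The time $t_k$ is at most $k\ell$ plus $k$ geometric waiting times, so the right side grows at most linearly in $k$. Hence the $\theta$-part of $\mathbb EZ_k$ grows at most linearly. So does its $\omega$-part, because the lower right block of $G$ is a strict contraction. This contradiction proves (I). ∎

### A.4: Proof of (III)

Now $\iota=0$, and $\beta$, $\eta$, $\alpha/\beta$ are all sufficiently small. For $Z=(\theta^{(1)},\theta^{(2)},\omega^{(1)},\omega^{(2)})$ with $\theta^{(1)}>0$, put
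$$x=\frac{\theta^{(2)}}{\theta^{(1)}},\qquad r=\frac{\theta^{(2)}+(m/\kappa)\,\omega^{(2)}}{\theta^{(1)}},\qquad w=\frac{\omega^{(1)}}{\theta^{(1)}}.$$
Consider the cone
$$|x|\le\sqrt\beta,\qquad|r|\le\sqrt\beta/2,\qquad|w|\le C_*,$$
which contains $Z_0$. One step of (6) multiplies $\theta^{(1)}$ by a factor $F$ and sends $(x,r,w)$ to $(x^+,r^+,w^+)/F$. On the cone, the rotation changes first coordinates by $O(\eta\alpha\beta)\theta^{(1)}$ and second coordinates by $O(\eta\alpha\sqrt\beta)\theta^{(1)}$. So (5) gives, on every path,
$$\begin{aligned}F&=1-\alpha\hat aw+\alpha\beta\big[\hat H_{11}+O(|w|+\sqrt\beta+\eta)\big],\\ x^+&=x-\alpha\tfrac{\kappa^2}m(x-r)+O\big(\alpha\sqrt\beta\,(\sqrt\beta+\eta)\big),\\ r^+&=(1-\beta m)r+O(\alpha\sqrt\beta+\beta^2),\\ w^+&=(1-\beta\hat m)w+\beta\hat a+O(\beta^2).\end{aligned}\tag{7}$$

By (3), $|\hat aw|\le1/4$, so $F\ge1-\alpha/3$. Since $\kappa^2/m\ge1$ and $m\ge2$,
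$$\begin{aligned}|x^+|/\sqrt\beta&\le1-\alpha/2+O\big(\alpha(\sqrt\beta+\eta)\big),\\ 2|r^+|/\sqrt\beta&\le1-2\beta+O(\alpha+\beta^{3/2}),\\ |w^+|/C_*&\le1-\beta\epsilon^2+O(\beta^2).\end{aligned}$$
Each right side is at most $1-\alpha/3$. Hence the cone is invariant on every path.

The variable $\hat a_k$ has mean zero and is independent of the earlier blocks. Squaring the last line of (7) and using $F\ge1-\alpha/3$ gives
$$\mathbb E[w_{k+1}^2\mid\hat B_0,\dots,\hat B_{k-1}]\le(1-\beta\epsilon^2)w_k^2+O(\beta^2).$$
By the strong law for bounded martingale differences, almost surely
$$\limsup_k\frac1k\sum_{j<k}w_j^2=O(\beta),\qquad\frac1k\sum_{j<k}\hat a_jw_j\to0 .$$
In particular, the long-run average of $|w_j|$ is $O(\sqrt\beta)$. As $\log F=F-1+O(\alpha^2)$, we conclude from (3) and (7) that
$$\liminf_k\frac1k\log\theta_k^{(1)}\ge\alpha\beta\Big[\frac{\epsilon^2}2-O\big(\sqrt\beta+\eta+\alpha/\beta\big)\Big]\ge\frac{\alpha\beta\epsilon^2}4 .$$
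Finally, $t_k/k\to\bar\ell+\ell$ almost surely, and $|\theta_t|\ge(1-O(\alpha))\theta_k^{(1)}$ for $t_k\le t<t_{k+1}$. This proves (III). ∎

### A.5: Proof of Remark 5

Take $\iota=-\epsilon^2$. By (4), $A$ is a negative multiple of $I$. The semi-gradient update has mean block map $B=I+\alpha\operatorname{diag}(\epsilon^2,-\kappa)+O(\alpha^2)$. If $\alpha\tau\ge C$, then $\nu\le\epsilon\alpha$, and
$$\det(U-B)=\nu^2-\alpha^2\kappa\epsilon^2+O(\alpha^3)<0 .$$
So $U^{-1}B$ has an eigenvalue above $1$. The Cauchy–Schwarz argument of A.3 then shows that $\mathbb E|\theta_t|^2$ is unbounded for some $\theta_0$. ∎

## Appendix B: Proof of Theorem 2

### B.1: Some Preliminaries

Put $u_t=\phi_t^\top\omega_t$, $y_t=e_t^\top\omega_t$ and $g_t=e_t\delta_t-\phi_tu_t$. With zero rewards,
$$\delta_t=d_t^\top\theta_t,\qquad\omega_{t+1}=\omega_t+\beta g_t,\qquad\theta_{t+1}=\theta_t-\alpha d_ty_t.\tag{8}$$
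Fix $s<T$. For a random sequence $f$, write $\|f\|^2=\sum_{t=s}^{T-1}\mathbb E|f_t|^2$. Define
$$D=\max_{s\le t\le T}\mathbb EV_t+\|u\|^2+\|y\|^2 .$$
These quantities are finite. We will use $\|\delta\|\le2\|\theta\|$ and $\|g\|\le C\|\delta\|+\|u\|$. Let $\mathbb E_t$ denote expectation given $X_0,\dots,X_t$. These variables determine $(\theta_t,\omega_t)$.

**Lemma 1.** *There is $C_0$ such that, for all $t\ge0$ and $N\ge1$,*
$$\Big|\sum_{j=t}^{t+N-1}(\mathbb E_t\hat A_j-A)\Big|+\Big|\sum_{j=t}^{t+N-1}(\mathbb E_t\hat M_j-M)\Big|\le C_0\tau .$$

*Proof.* After $i$ steps, the total variation distance from $\xi$ is at most $2^{-\lfloor i/\tau\rfloor}$ (Levin and Peres 2017, Section 4.5). These bounds sum to $2\tau$, which handles $\hat M_j$.

Write $\hat A_j=\sum_{k\ge0}Y_{j,k}$, where $Y_{j,k}=(\gamma\lambda)^k\rho_{j-k+1}\cdots\rho_j\,\phi_{j-k}d_j^\top$ for $k\le j$ and $Y_{j,k}=0$ otherwise. Then $|Y_{j,k}|\le2Lq^k$. For $k\le j$, its stationary mean is $A_k=\Phi^\top\Xi(\gamma\lambda P^\pi)^k(\gamma P^\pi-I)\Phi$, and $\sum_kA_k=A$.

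If $j-k\ge t$, the Markov property gives
$$|\mathbb E_tY_{j,k}-A_k|\le4Lq^k\,2^{-\lfloor(j-k-t)/\tau\rfloor}.$$
For the other $k$ values of $j\ge t$, the bound $4Lq^k$ holds. The total is at most $\sum_k4Lq^k(2\tau+k)\le C\tau$. ∎

### B.2: The Change of the Lyapunov Function

**Lemma 2.** *If $\alpha+\beta\le c$, then $D\le C\big(\mathbb EV_s+\beta\|\delta\|^2\big)$.*

*Proof.* For $t>s$,
$$e_t^\top\omega_t=u_t+\gamma\lambda\rho_t\big(e_{t-1}^\top\omega_{t-1}+\beta e_{t-1}^\top g_{t-1}\big).$$
Unrolling this identity and using Assumption 2,
$$|e_t^\top\omega_t|\le Cq^{t-s}|\omega_s|+C\sum_{j=s}^tq^{t-j}\big(|u_j|+\beta|g_j|\big).$$
Young's convolution inequality gives
$$\|e^\top\omega\|^2\le C\big(\|u\|^2+\beta^2\|g\|^2+\beta\,\mathbb EV_s\big).\tag{9}$$

When we expand the squares in $V_{t+1}$ using (8), the terms $\pm2\delta_ty_t$ cancel:
$$V_{t+1}-V_t=-2u_t^2+\alpha|d_t|^2y_t^2+\beta|g_t|^2 .$$
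Sum over $t$ and apply (9). For small $\alpha+\beta$,
$$\mathbb EV_T+\|u\|^2\le2\,\mathbb EV_s+C\beta\|\delta\|^2 .$$
The same inequality with an earlier endpoint bounds every $\mathbb EV_t$ for $s\le t\le T$. Then (9) bounds $\|y\|^2$. ∎

### B.3: Recovering the Iterates from the Dissipation

**Lemma 3.** *Let $\alpha,\beta\le1$. Then*
$$\|\theta\|^2\le C\Big(1+\frac\alpha\beta+\alpha^2\tau^2\Big)D,\qquad\sum_{t=s}^{T-1}\mathbb EV_t\le CT_\star D .$$
*This uses only (8), and remains true if $y_t=e_t^\top\omega_{t+1}$.*

*Proof.* We first bound $\omega$. Let $N_1=\lceil2C_0\tau/\sigma\rceil$. For $s\le t\le T-N_1$, with sums over $t\le j<t+N_1$, Lemma 1 and (8) give
$$\frac{\sigma N_1}2\mathbb E|\omega_t|^2\le\sum_j\mathbb E(\phi_j^\top\omega_t)^2\le2\sum_j\mathbb Eu_j^2+2\beta^2N_1^2\sum_j\mathbb E|g_j|^2 .$$
Sum over $t$, noting that each $j$ lies in at most $N_1$ windows. At most $N_1$ times $t\le T$ remain, and each has $\mathbb E|\omega_t|^2\le\beta D$. Hence
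$$\Omega:=\sum_{t=s}^T\mathbb E|\omega_t|^2\le C(1+\beta^2N_1^2)D+C\beta^2N_1^2\|\theta\|^2.\tag{10}$$

We next bound $\theta$ on longer windows. Let $N=\lceil K_0N_1+(\alpha\beta)^{-1/2}\rceil$, with $K_0\ge1$ to be chosen. For $s\le t\le T-N$, with sums over $t\le j<t+N$,
$$\sum_j\hat A_j\theta_t=\frac{\omega_{t+N}-\omega_t}\beta+\sum_j\phi_ju_j-\sum_j\hat A_j(\theta_j-\theta_t).$$
By Lemma 1, the conditional expectation $\mathbb E_t$ of the left side has norm at least $\sigma N|\theta_t|/2$. Also $|\theta_j-\theta_t|\le2\alpha\sum_i|y_i|$, summed over the window. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E|\theta_t|^2\le C\Big[\frac{\mathbb E|\omega_{t+N}|^2+\mathbb E|\omega_t|^2}{\beta^2N^2}+\frac1N\sum_j\mathbb Eu_j^2+\alpha^2N\sum_j\mathbb Ey_j^2\Big].$$
Sum over $t$. At most $N$ times remain, and each has $\mathbb E|\theta_t|^2\le\alpha D$. Using (10),
$$\|\theta\|^2\le\frac{C\,\Omega}{\beta^2N^2}+C(1+\alpha^2N^2)D\le C\Big(1+\frac1{\beta^2N^2}+\alpha^2N^2\Big)D+\frac C{K_0^2}\|\theta\|^2 .$$

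Here $C$ does not depend on $K_0$. Choose $K_0$ so that the last term is at most $\frac12\|\theta\|^2$. The first claim follows, because $(\beta N)^{-2}\le\alpha/\beta$ and $\alpha^2N^2\le C(\alpha^2\tau^2+\alpha/\beta)$. For the second, insert the first claim and (10) into $\sum_t\mathbb EV_t\le\|\theta\|^2/\alpha+\Omega/\beta$. ∎

### B.4: Conclusion of the Proof

Lemmas 2 and 3 give
$$D\le C\,\mathbb EV_s+C(\beta+\alpha+\alpha^2\beta\tau^2)D .$$
Under the hypothesis of the theorem, the last term is at most $D/2$. Therefore
$$D\le C\,\mathbb EV_s\qquad\text{for all }s<T.\tag{11}$$
By (11) and Lemma 3, there is $C_1$ such that, from every starting time $s$,
$$\sup_{t\ge s}\mathbb EV_t\le C_1\mathbb EV_s,\qquad\sum_{t\ge s}\mathbb EV_t\le C_1T_\star\mathbb EV_s .$$
Consequently
$$k\,\mathbb EV_{s+k}\le C_1\sum_{t=s}^{s+k-1}\mathbb EV_t\le C_1^2T_\star\mathbb EV_s .$$
So $\mathbb EV$ is at least halved every $\lceil2C_1^2T_\star\rceil$ steps, and grows by at most the factor $C_1$ in between. This is (2). ∎

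## Appendix C: Proof of Theorem 3

The passage from (11) to (2) did not restrict $\tau$. It therefore suffices to prove (11) in both cases.

### C.1: Proof of (I)

Define the linear forms
$$x_t(\theta)=e_t^\top\theta,\qquad v_t(\theta)=\phi_t^\top\theta,\qquad p_t(\theta)=\gamma\rho_te_{t-1}^\top\theta .$$
As forms, $v_t=x_t-\lambda p_t$ and $p_{t+1}=\gamma\rho_{t+1}x_t$. Hence
$$(x_t-p_t)v_t=\tfrac{1-\lambda}2(x_t^2-p_t^2)+\tfrac{1+\lambda}2(x_t-p_t)^2 .$$
With $J_t=p_tv_t-\frac{1-\lambda}2p_t^2$, this gives, at every $\theta$,
$$p_{t+1}v_{t+1}-x_tv_t\le J_{t+1}-J_t-\tfrac{1-\lambda}2(1-\gamma^2\rho_{t+1}^2)\,x_t^2.\tag{12}$$
From here on, $x_t$ and $v_t$ without an argument are evaluated at $\theta_t$.

Let $\mathbb E'_t$ denote expectation given $X_0,\dots,X_t,S_{t+1}$. These variables determine $\theta_{t+1}$ and $\omega_{t+1}$. Moreover,
$$d_t=\gamma\,\mathbb E'_t[\rho_{t+1}\phi_{t+1}]-\phi_t,\qquad\mathbb E'_t\rho_{t+1}^2\le\rho_{\max}.\tag{13}$$
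Evaluate (12) at $\theta_t$ and take expectations. Since $\gamma^2\rho_{\max}<1$,
$$\mathbb E[x_t\delta_t]\le\mathbb E[J_{t+1}(\theta_t)-J_t(\theta_t)]-c\,\mathbb Ex_t^2.\tag{14}$$

Put $\chi_t=|x_t|+|x_{t+1}|+\alpha|y_t|$, so that $\|\chi\|\le C(\|x\|+\sqrt{\alpha D})$. Because $|\theta_{t+1}-\theta_t|\le2\alpha|y_t|$, the forms $p_{t+1}$ and $v_{t+1}$ are $O(\chi_t)$ at both $\theta_t$ and $\theta_{t+1}$. This has two consequences. First, with (13) and $\mathbb Ev_s^2\le\alpha D$,
$$\|v\|+\|\delta\|\le C\big(\|x\|+\sqrt{\alpha D}\big).\tag{15}$$
Second, $|J_{t+1}(\theta_t)-J_{t+1}(\theta_{t+1})|\le C\alpha|y_t|\chi_t$.

We also have $\mathbb E|J_t(\theta_t)|\le C\alpha D$. So summing (14) and applying Young's inequality yields
$$\sum_{t=s}^{T-1}\mathbb E[x_t\delta_t]\le-c\|x\|^2+C\alpha D.\tag{16}$$

Now use the identity
$$\theta_{t+1}^\top\omega_{t+1}-\theta_t^\top\omega_t=\beta(x_t\delta_t-v_tu_t)-\alpha y_t\,d_t^\top\omega_{t+1}.$$
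By (13), $d_t^\top\omega_{t+1}=\gamma\mathbb E'_t[\rho_{t+1}u_{t+1}]-u_t-\beta\phi_t^\top g_t$. This sequence has norm at most $C(\sqrt D+\beta\|\delta\|)$. Also $|\theta_t^\top\omega_t|\le(\alpha+\beta)V_t$. Summing the identity and applying (15) and (16),
$$\beta\|x\|^2\le C\beta\|x\|\sqrt D+C(\alpha+\beta)D .$$
Hence $\beta\|x\|^2\le C(\alpha+\beta)D$, and by (15) also $\beta\|\delta\|^2\le C(\alpha+\beta)D$. Inserting this into Lemma 2 gives (11) for small $\alpha+\beta$. ∎

### C.2: Proof of (II)

Now (8) holds with $y_t=e_t^\top\omega_{t+1}$. Using $|\omega_{t+1}|^2-|\omega_t|^2=2\beta g_t^\top\omega_{t+1}-\beta^2|g_t|^2$, we find for $\beta\le1/2$ that
$$\begin{aligned}V_{t+1}-V_t&=-2u_t^2-2\beta u_t\phi_t^\top g_t-\beta|g_t|^2+\alpha|d_t|^2y_t^2\\&\le-u_t^2-\tfrac\beta2|g_t|^2+4\alpha y_t^2 .\end{aligned}$$
The term $\beta|g_t|^2$, which drives Example 1, has changed sign.

Inequality (9) used only the dual update, and $|y_t-e_t^\top\omega_t|\le C\beta|g_t|$. So $\|y\|^2$ also obeys the bound (9). Summing over $t$, for small $\alpha+\beta$,
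$$\mathbb EV_T+\tfrac12\|u\|^2+\tfrac\beta4\|g\|^2\le2\,\mathbb EV_s .$$
This holds for every $T>s$. Together with the bound on $\|y\|^2$, it gives (11). ∎
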